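\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\BN}{\mathrm{BN}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\leftsquig}{\mathrel{\reflectbox{$\rightsquigarrow$}}}

\title{Why are Bayesian networks typically faithful?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based causal discovery rests on the faithfulness assumption. In support of it, Boeken, Forr\'e and Mooij proved that the faithful distributions are open and dense, in total variation, among all distributions that are Markov with respect to a given DAG. We give a short proof of this theorem in its full generality. Denseness comes down to the fact that one $2\times2$ determinant is a non-zero polynomial in one variable, so neither densities nor measurable selections are needed. The original proof also imports two theorems: the completeness of $d$-separation for binary variables, and the closedness of conditional independence in total variation. We prove both directly, the first with a network of OR gates and the second by comparing two prediction errors. The argument also covers the space of Bayesian networks itself, and networks with latent variables.
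\end{abstract}

\section{Introduction}
The graph $G$ of a Bayesian network constrains its distribution $\PP$: every $d$-separation forces a conditional independence. Constraint-based causal discovery reads this implication backwards. It therefore assumes that $\PP$ is \emph{faithful}, meaning that
\[
A\perp^d_G B\mid C \iff X_A\Indep_\PP X_B\mid X_C
\]
for all sets of vertices $A,B,C$. The assumption can fail, for instance when the effects along two paths cancel. Its classical defence is that failures are exceptional: the unfaithful parameters form a Lebesgue null set for linear Gaussian networks \citep{spirtes} and for discrete networks \citep{meek95}. \citet{bfm} obtained a topological counterpart without any distributional restrictions. Their main result (their Theorem~5, and Theorem~\ref{thm:main} below) is the following.

\begin{quote}
\textbf{For every DAG, the faithful distributions are open and dense in the space of Markov distributions with the total variation metric.}
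\end{quote}

Their proof takes one $d$-connection at a time and mixes a given network, vertex by vertex, with a binary network that has the corresponding dependence. We keep this outline. It has three ingredients, and we replace the proof of each.

\begin{itemize}
\item \emph{Dependence survives the mixing.} \citet[Lemma~3]{bfm} pass to densities and obtain a polynomial in the mixing weight for each value of $X_C$. They then use measurable selection to keep the positive roots away from zero on a set of positive probability. We observe that a binary network shows its dependence at an \emph{atom}. A single polynomial, the determinant of four probabilities, then suffices, whatever the other network is.

\item \emph{A binary network with the dependence exists.} This is quoted from \citet{meek98}. The classical argument first prunes $G$ to a singly connected subgraph \citep{geiger}, along which Meek propagates the dependence by induction, using weak transitivity.\footnote{See \citet[Lemmas~9--11]{meek95}. As \citet{bfm} point out, the form of weak transitivity used there is not valid for all binary distributions; the repair is in \citet{meek98}.} We use OR gates, for which it does not matter whether paths overlap, and compute the determinant in closed form.

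\item \emph{Conditional independence is closed.} This is quoted from \citet{lauritzen}, who credits the result to A.~Klenke and proves it by weak compactness in $L^2$; see also \citet[Lemma~A.1]{cheridito}. We only use that an infimum of $1$-Lipschitz functions is $1$-Lipschitz.
\end{itemize}

Several of our tools are familiar. Showing that an independence is exceptional by exhibiting a non-zero polynomial is the method of \citet{spirtes} and \citet{meek95}. Descriptions of $d$-connection by chains of common causes are well known, see e.g.\ \citet{chancelier}. The OR gate is the standard example of `explaining away' \citep{pearl}, and \citet{agosta} studies a single such gate through determinants. The least mean square error is studied as a functional of the joint distribution by \citet{wu}. In related recent work, \citet{karvanen} makes discrete models faithful by attaching a faithful binary model as an extra coordinate; this enlarges the sample spaces, which in our problem are fixed.

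Section~\ref{sec:pre} fixes notation and proves closedness. Section~\ref{sec:main} proves the main theorem, followed by its version for the space of Bayesian networks. Section~\ref{sec:latent} treats latent variables, and Section~\ref{sec:disc} discusses the scope of the argument.

\section{Technical prerequisites}\label{sec:pre}
Let $G$ be a directed acyclic graph (DAG) with finite vertex set $V$, and write $\pa(v)$ for the parents of $v$. Every vertex has a standard Borel sample space $\Xcal_v$ with at least two points. We pick two points in each $\Xcal_v$ and call them $0$ and $1$. For $S\subseteq V$, let $\Xcal_S:=\prod_{v\in S}\Xcal_v$, and let $X_S:\Xcal_V\to\Xcal_S$ be the projection. The set $\Pcal(\Xcal_V)$ of probability measures carries the total variation metric
\[
d_{TV}(\PP,\QQ):=\sup_H|\PP(H)-\QQ(H)|=\sup_f|\EE_\PP f-\EE_\QQ f|,
\]
where $H$ ranges over events and $f$ over measurable functions with values in $[0,1]$.

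A \emph{collider} on a path is an inner vertex at which both adjacent edges of the path have their heads. Sets $A,B\subseteq V$ are \emph{$d$-connected} given $C\subseteq V$, written $A\not\perp^d_G B\mid C$, if there is a path from some $a\in A$ to some $b\in B$ on which every collider has a directed path to $C$, and every other vertex, including $a$ and $b$, lies outside $C$. Otherwise they are \emph{$d$-separated}, written $A\perp^d_G B\mid C$. Paths may have length zero, and $A,B,C$ need not be disjoint.

\begin{definition}
Let $I_{A,B|C}$ be the set of $\PP\in\Pcal(\Xcal_V)$ under which $X_A$ and $X_B$ are conditionally independent given $X_C$. The sets of \emph{Markov} and of \emph{faithful} distributions are
\begin{equation}\label{eq:MF}
M_G:=\bigcap_{A\perp^d_G B\mid C}I_{A,B|C},
\qquad
F_G:=M_G\setminus\bigcup_{A\not\perp^d_G B\mid C}I_{A,B|C}.
\end{equation}
\end{definition}

A \emph{Bayesian network} over $G$ is a tuple $m=(K_v)_{v\in V}$ of Markov kernels $K_v$ from $\Xcal_{\pa(v)}$ to $\Xcal_v$. We write $\BN_G$ for the set of these tuples, and $D(m):=\bigotimes_{v\in V}K_v$ for the \emph{observational distribution} of $m$. The only theorem on graphical models that we need for the main result is the soundness of $d$-separation.

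\begin{theorem}[\citealp{vermapearl}]\label{thm:sound}
For every $m\in\BN_G$ we have $D(m)\in M_G$.
\end{theorem}

Conversely, let $\PP\in M_G$. In a topological order each vertex is $d$-separated from its predecessors by its parents, so a regular conditional distribution of $X_v$ given $X_{\pa(v)}$ is also one given all predecessors. By the chain rule, $\PP$ is the product of these kernels. Thus $M_G=D(\BN_G)$.

We also use the standard reformulation of conditional independence \citep{dawid}:
\begin{equation}\label{eq:ci}
\PP\in I_{A,B|C}\iff \PP(H\mid X_{B\cup C})=\PP(H\mid X_C)\ \ \PP\text{-a.s., for every }H\in\sigma(X_A).
\end{equation}
It says that $X_B$ does not help to predict $X_A$ once $X_C$ is known, which gives a quick proof of the theorem of \citet{lauritzen}.

\begin{lemma}\label{lem:closed}
For all $A,B,C\subseteq V$, the set $I_{A,B|C}$ is closed in total variation.
\end{lemma}
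\begin{proof}
For $H\in\sigma(X_A)$ and $S\subseteq V$, consider the prediction error
\[
r_S^H(\PP):=\inf_g\,\EE_\PP\big[(1_H-g(X_S))^2\big],
\]
where $g$ ranges over the measurable functions $\Xcal_S\to[0,1]$. The integrands take values in $[0,1]$, so $r^H_S$ is an infimum of $1$-Lipschitz functions of $\PP$, and hence continuous. Conditional expectation is an orthogonal projection, so the infimum is attained at $\PP(H\mid X_S)$, and by Pythagoras
\[
r^H_C(\PP)-r^H_{B\cup C}(\PP)=\EE_\PP\big[\big(\PP(H\mid X_{B\cup C})-\PP(H\mid X_C)\big)^2\big].
\]
By \eqref{eq:ci}, $I_{A,B|C}$ is the intersection over $H$ of the closed sets $\{r^H_C=r^H_{B\cup C}\}$.
\end{proof}

\section{Bayesian networks with arbitrary kernels}\label{sec:main}
We first prove that faithfulness is typical among observational distributions, and then deduce from the same lemmas that it is typical among the networks themselves.

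\subsection{Typicality of faithfulness among observational distributions}
To detect a conditional dependence we look at just four probabilities. Given $a,b\in V$, $C\subseteq V$ and $z\in\{0,1\}^C$, define the $2\times 2$ matrix
\[
T(\PP):=\big(\PP(X_a=x,\ X_b=y,\ X_C=z)\big)_{x,y\in\{0,1\}},
\]
where the condition $X_C=z$ is void if $C=\emptyset$. If $a\in A$ and $b\in B$, then for \emph{every} $\PP\in\Pcal(\Xcal_V)$,
\begin{equation}\label{eq:det}
\PP\in I_{A,B|C}\implies\det T(\PP)=0.
\end{equation}
Indeed, if $\PP(X_C=z)=0$ then $T(\PP)=0$. Otherwise $\{X_C=z\}$ is an atom of $\sigma(X_C)$ with positive probability, and conditional independence makes the entries equal to
\[
\PP(X_C=z)\,\PP(X_a=x\mid X_C=z)\,\PP(X_b=y\mid X_C=z),
\]
so the rank is at most one. The next lemma says that every $d$-connection can be detected in this way. It is proved in Section~\ref{sec:or}.

\begin{lemma}\label{lem:or}
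If $\{a\}\not\perp^d_G\{b\}\mid C$, then there are $m_1\in\BN_G$ and $z\in\{0,1\}^C$ with $\det T(D(m_1))\neq0$.
\end{lemma}

Following \citet{bfm}, for $m_0,m_1\in\BN_G$ and $\lambda\in[0,1]$ let $m_\lambda:=(1-\lambda)m_0+\lambda m_1\in\BN_G$ be the network that mixes the two kernels at each vertex. The product of kernels is linear in each factor, so
\begin{equation}\label{eq:mix}
D(m_\lambda)=\sum_{S\subseteq V}\lambda^{|S|}(1-\lambda)^{|V|-|S|}\,D(m^S),
\end{equation}
where $m^S$ uses the kernels of $m_1$ on $S$ and those of $m_0$ elsewhere.

\begin{lemma}\label{lem:line}
If $A\not\perp^d_G B\mid C$, then there is an $m_1\in\BN_G$ such that, for every $m_0\in\BN_G$, we have $D(m_\lambda)\in I_{A,B|C}$ for at most $2|V|$ values of $\lambda\in[0,1]$.
\end{lemma}
\begin{proof}
Choose $a\in A$ and $b\in B$ that are $d$-connected given $C$, and take $m_1$ and $z$ from Lemma~\ref{lem:or}. By \eqref{eq:mix}, $\det T(D(m_\lambda))$ is a polynomial in $\lambda$ of degree at most $2|V|$. It is non-zero at $\lambda=1$, so it has at most $2|V|$ roots. Now apply \eqref{eq:det}.
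\end{proof}

\begin{theorem}[\citealp{bfm}, Theorem~5]\label{thm:main}
For every DAG $G$, the set $F_G$ is non-empty, open and dense in $(M_G,d_{TV})$, and $M_G\setminus F_G$ is nowhere dense.
\end{theorem}
\begin{proof}
Fix a $d$-connection $A\not\perp^d_G B\mid C$ and take $m_1$ from Lemma~\ref{lem:line}. Write any given $\PP\in M_G$ as $D(m_0)$. Then $D(m_\lambda)\in M_G\setminus I_{A,B|C}$ for all sufficiently small $\lambda>0$. The mixture \eqref{eq:mix} gives weight $(1-\lambda)^{|V|}$ to $D(m^\emptyset)=\PP$, so
\[
d_{TV}(D(m_\lambda),\PP)\le1-(1-\lambda)^{|V|}\to0\qquad\text{as }\lambda\to0.
\]
Hence $M_G\setminus I_{A,B|C}$ is dense in $M_G$, and by Lemma~\ref{lem:closed} it is open. By \eqref{eq:MF}, $F_G$ is a finite intersection of such sets. It is therefore open and dense, and its complement is nowhere dense. Finally, $M_G$ contains the point masses, so its dense subset $F_G$ is not empty.
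\end{proof}

\subsubsection{Every $d$-connection is detected by OR gates}\label{sec:or}
It remains to prove Lemma~\ref{lem:or}. The construction chains together copies of the following example.

\begin{example}
In the graph $a\to c\leftarrow b$, let $X_a$ and $X_b$ be independent fair bits and $X_c:=\max(X_a,X_b)$. For $C=\{c\}$ and $z=1$ we get $T(\PP)=\frac14J$, where
\[
J:=\big(\max(x,y)\big)_{x,y\in\{0,1\}}=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad\det J=-1.
\]
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:or}]
Write $u\rightsquigarrow v$ if there is a directed path from $u$ to $v$, possibly of length zero, none of whose edges has its tail in $C$. A \emph{zigzag} of length $k\ge1$ is a sequence of vertices
\[
a=c_0\leftsquig s_1\rightsquigarrow c_1\leftsquig s_2\rightsquigarrow\cdots\rightsquigarrow c_{k-1}\leftsquig s_k\rightsquigarrow c_k=b,
\qquad c_1,\dots,c_{k-1}\in C.
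\]
The vertices may repeat, and the directed paths may overlap.

A zigzag exists. To see this, cut a $d$-connecting path from $a$ to $b$ at its colliders. The $i$-th piece has no collider, so it consists of two directed paths, possibly of length zero, out of a common vertex $s_i$. The tails of their edges are non-colliders, and thus lie outside $C$. From the $i$-th collider, follow a directed path to $C$, and let $c_i$ be its first vertex in $C$.

Now fix a zigzag of minimal length $k$. Then
\begin{equation}\label{eq:min}
s_i\rightsquigarrow c_j\iff j\in\{i-1,i\},
\end{equation}
since for any other $j$ with $s_i\rightsquigarrow c_j$, deleting the terms strictly between $s_i$ and $c_j$ would leave a shorter zigzag.

Let $\xi_1,\dots,\xi_k$ be independent fair bits, and let $C_0:=C\setminus\{c_1,\dots,c_{k-1}\}$. Put $X_v:=0$ for $v\in C_0$, and for $v\notin C_0$ put
\[
X_v:=\begin{cases}
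1&\text{if $X_u=1$ for some $u\in\pa(v)\setminus C$, or $\xi_i=1$ for some $i$ with $s_i=v$,}\\
0&\text{otherwise.}
\end{cases}
\]
These rules make sense for all parent values in $\Xcal_{\pa(v)}$, and no bit is used at two vertices. They therefore define a network $m_1\in\BN_G$, and $D(m_1)$ is the law of the resulting $X_V$. Induction along a topological order gives $X_v=\max\{\xi_i:s_i\rightsquigarrow v\}$ for $v\notin C_0$, with $\max\emptyset:=0$. As $a,b\notin C$, this applies to all of $c_0,\dots,c_k$, and \eqref{eq:min} yields
\[
X_a=\xi_1,\qquad X_{c_i}=\max(\xi_i,\xi_{i+1})\quad(1\le i<k),\qquad X_b=\xi_k.
\]
Let $z$ equal $0$ on $C_0$ and $1$ on the rest of $C$. The $(x,y)$ entry of $T(D(m_1))$ is then
\[
2^{-k}\sum_{\substack{t\in\{0,1\}^k\\t_1=x,\ t_k=y}}\ \prod_{i=1}^{k-1}\max(t_i,t_{i+1})=2^{-k}\,(J^{k-1})_{xy}.
\]
Hence $\det T(D(m_1))=(-1)^{k-1}4^{-k}\neq0$.
\end{proof}

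The case $a=b$ is included: there $k=1$, and $J^0$ is the identity matrix. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Typicality of faithfulness among Bayesian networks}
For networks $m=(K_v)_{v\in V}$ and $m'=(K'_v)_{v\in V}$, \citet{bfm} define the distance
\[
d^\circ_{TV}(m,m'):=\sum_{v\in V}\ \sup_{x\in\Xcal_{\pa(v)}}d_{TV}\big(K_v(\cdot\mid x),K'_v(\cdot\mid x)\big).
\]

\begin{theorem}[\citealp{bfm}, Theorem~6]\label{thm:bn}
For every DAG $G$, the set $D^{-1}(F_G)$ is open and dense in $(\BN_G,d^\circ_{TV})$.
\end{theorem}
\begin{proof}
We claim that $d_{TV}(D(m),D(m'))\le d^\circ_{TV}(m,m')$. By replacing one kernel at a time, we may assume that $m$ and $m'$ differ only at $v$. Compute the probability of an event by integrating in reverse topological order. Integrating out the vertices after $v$ gives the same $[0,1]$-valued function for both networks. Integrating out $v$ gives two functions that differ pointwise by at most $d^\circ_{TV}(m,m')$. These are then integrated against the same probability measure, which proves the claim.

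So $D$ is continuous, and by Lemma~\ref{lem:closed} the set $\{m:D(m)\notin I_{A,B|C}\}$ is open. If $A\not\perp^d_G B\mid C$, it is also dense by Lemma~\ref{lem:line}, because $d^\circ_{TV}(m_\lambda,m_0)\le|V|\lambda$. The intersection of these finitely many open dense sets is $D^{-1}(F_G)$.
\end{proof}

\section{Networks with latent variables}\label{sec:latent}
Suppose that only the vertices in $O\subseteq V$ are observed. For $A,B,C\subseteq O$, separation in the latent projection of $G$ onto $O$ is equivalent to $A\perp^d_G B\mid C$ \citep{verma}. Faithfulness to the latent projection thus requires $\PP\notin I_{A,B|C}$ only for the $d$-connections with $A,B,C\subseteq O$. Intersecting over just these in the proofs of Theorems~\ref{thm:main} and~\ref{thm:bn} shows that this property also holds on an open and dense subset of $M_G$, and of $\BN_G$. This recovers the latent variable versions of both theorems in \citet[Section~6]{bfm}.

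\section{Discussion}\label{sec:disc}
On a general sample space, conditional independence consists of infinitely many almost sure identities. To refute it, one necessary condition is enough, and \eqref{eq:det} is such a condition for every distribution. It is vacuous when the relevant points carry no mass, but mixing with a binary network gives them mass at an arbitrarily small cost in total variation. This is why denseness is no harder for arbitrary kernels than for finite probability tables.

The discrete theorem of \citet{meek95} follows from the same determinant. For finite sample spaces, $\det T(D(m))$ is a polynomial in the free entries of the conditional probability tables. It is not the zero polynomial by Lemma~\ref{lem:or}, so its zero set is Lebesgue null, and the unfaithful parameters lie in finitely many such sets.

\citet{bfm} also prove separate typicality theorems for conditional exponential families and for equicontinuous conditional densities. There the perturbation has to stay within the model class, which our network of OR gates generally does not. We do not reprove those theorems here.

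\end{document}
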